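# ON THE GENERIC LINEAR CONVERGENCE AND EXACT RATE OF THE ENTROPIC PROXIMAL POINT ALGORITHM ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman proximal point algorithm (BPPA) for the inclusion $v\in A(x)+N_P(x)$, where $P\subset\mathbb R^n$ is a polyhedron and $A$ is any maximally monotone operator whose domain meets the interior of $P$. For entropic kernels and step sizes bounded away from zero, we prove that BPPA converges linearly from every interior starting point, for almost every $v$ for which a solution exists. No strong monotonicity, smoothness, error bound or definability is assumed of $A$, and the solution may lie on the boundary. For constant step sizes, we show that the asymptotic rate exists and belongs to an explicit finite set, whose largest element is attained. Within a class of additive $C^2$ kernels, generic linear convergence holds for all such operators if and only if the derivative of the kernel blows up at most logarithmically at the boundary. We also derive generic linear rates for the exponential method of multipliers on strictly feasible convex programs, and for entropic mirror-prox and optimistic mirror descent with small steps on Lipschitz monotone problems.

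**Keywords.** Bregman proximal point algorithm; Exponential method of multipliers; Generic property; Linear convergence; Maximally monotone operator.

## 1. Introduction

Let $P\subset\mathbb R^n$ be a polyhedron with normal cone $N_P$, and let $A:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximally monotone. We consider the inclusion

$$v\in T(x):=A(x)+N_P(x). \tag{1.1}$$

Its main instance is $A=\partial f$ with $f$ proper, lower semicontinuous and convex, which corresponds to

$$\min_{x\in P}\ f_v(x):=f(x)-\langle v,x\rangle. \tag{1.2}$$

The proximal point algorithm of Martinet [1] and Rockafellar [2] was extended to Bregman distances in [3–5]. Given a Legendre kernel $h$ with $\operatorname{int}\operatorname{dom}h=\operatorname{int}P$ and a point $x_0\in\operatorname{int}P$, the Bregman proximal point algorithm (BPPA) finds $x_{k+1}\in\operatorname{int}P$ such that

$$g_k:=\frac1{\lambda_k}\big(\nabla h(x_k)-\nabla h(x_{k+1})\big)\in A(x_{k+1})-v. \tag{1.3}$$

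For problem (1.2), this step minimizes $f_v+\lambda_k^{-1}D_h(\cdot,x_k)$, where $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

Guo and Zhu [6] proved that if $f$ is $\mu$-strongly convex relative to $h$, then

$$D_h(x^*,x_{k+1})\le\frac{1}{1+\mu\lambda_k}D_h(x^*,x_k). \tag{1.4}$$

They also pointed out that the Euclidean theory gives the square of this factor. Their hypothesis, however, forces the solution $x^*$ into the interior of $P$ (see Remark 3.1). It therefore excludes every problem in which a constraint of $P$ is active.

The linear rates known at the boundary require structure in the problem. Tseng and Bertsekas [7] treated linear programs. Iusem and Teboulle [8] treated linear programs and objectives that are strongly convex at the optimum. For Lipschitz operators satisfying a second-order condition, Azizian et al. [9] showed that entropic methods are sublinear in general and geometric along sharp directions. Chen and So [10] obtained a linear rate for the entropic gradient method from a Kurdyka–Łojasiewicz exponent $1/2$, strict complementarity and a locally Lipschitz gradient. Other results assume a Bregman growth condition [11, 12], or concern the obstacle problem [13] or matrix games with a unique equilibrium [14].

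We show that, for almost every $v$, no structure is needed. Let $A$ be any maximally monotone operator whose domain meets $\operatorname{int}P$.

1. For entropic kernels and almost every $v\in\operatorname{ran}T$, inequality (1.4) holds with some $\mu>0$ along every trajectory with $\inf\lambda_k>0$ (Theorem 3.1).
2. If moreover $\lambda_k\equiv\lambda$, then $\lim D_h(x^*,x_k)^{1/k}$ exists. Its largest value over all starting points is exactly
$$\max\Big\{e^{-\lambda s},\ \max_j|1+\lambda\mu_j|^{-2}\Big\}<1,$$
where $s$ is a complementarity margin and the $\mu_j$ are curvatures relative to $h$ along the active face (Theorem 3.2).
3. Among additive kernels, generic linear convergence for all such $A$ is equivalent to at most logarithmic growth of the derivative at the boundary (Theorem 3.3).

For the Euclidean method, generic linear convergence follows from [2] and Mignot's differentiability theorem [15]. For convex functions, generic strict complementarity is due to Drusvyatskiy and Lewis [16]. For semialgebraic problems, a stable active manifold exists generically [17]. In our setting the active face can be unstable for a set of $v$ of positive measure (Example 3.1), and $g_k$ need not tend to zero, so the usual linearization is not available. Instead, we test monotonicity against solutions of nearby problems that stay on the active face. The Lebesgue density theorem supplies enough of them.

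Section 2 collects definitions and basic estimates. Section 3 proves the three main theorems. Section 4 applies them to multiplier methods and explicit methods, and Section 5 concludes.

## 2. Preliminary

Throughout, $\|\cdot\|$ is the Euclidean norm, and "almost every" refers to Lebesgue measure. The letters $C$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line. A sequence converges R-linearly if its error is $O(q^k)$ for some $q<1$. We write

$$P=\{x\in\mathbb R^n:\ \ell_i(x)\ge0,\ i=1,\dots,m\},$$

where each $\ell_i$ is affine with gradient $a_i\ne0$ and vanishes somewhere on $P$. We assume $\operatorname{int}P\ne\emptyset$.

**Definition 2.1.** An *additive kernel* on $P$ is a function

$$h(x)=\psi(x)+\sum_{i=1}^m\varphi_i(\ell_i(x))$$

with the following properties.

(i) The function $\psi:\mathbb R^n\to\mathbb R$ is convex and $C^2$, and $\nabla^2\psi(x)+\sum_ia_ia_i^\top$ is positive definite for all $x\in P$.

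(ii) Each $\varphi_i$ is lower semicontinuous and convex, equals $+\infty$ on $(-\infty,0)$, is $C^2$ with $\varphi_i''>0$ on $(0,\infty)$, and satisfies $\varphi_i'(0+)=-\infty$.

The kernel is *entropic* if $\varphi_i(t)=t\log t$ for all $i$.

Additive kernels are Legendre functions [18, Section 26]. The Shannon entropy on the orthant and the Fermi–Dirac entropy on a box are entropic. The Burg and Tsallis kernels are additive but not entropic. Equality constraints, such as the one defining a simplex, are included in $A$.

**Definition 2.2.** An operator $A$ is *admissible* if it is maximally monotone and $\operatorname{dom}A\cap\operatorname{int}P\ne\emptyset$.

From now on $A$ is admissible. Then $T$ and $\partial h+\lambda A$, for $\lambda>0$, are maximally monotone by the sum theorem [19, Chapter 12]. The operator $\partial f$ is admissible whenever $\operatorname{dom}f$ meets $\operatorname{int}P$.

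**Lemma 2.1.** ([15]; see also [19, Chapter 12]) *For almost every $v\in\operatorname{ran}T$, we have $v\in\operatorname{int}\operatorname{ran}T$, the set $T^{-1}(v)$ is a singleton $\{x^*\}$, and there is a matrix $M$ such that*

$$\sup_{u\in T^{-1}(v+w)}\|u-x^*-Mw\|=o(\|w\|)\quad\text{as }w\to0. \tag{2.1}$$

We use the three-point identity [5]: for $u\in\operatorname{dom}h$ and $x,z\in\operatorname{int}P$,

$$D_h(u,x)-D_h(u,z)=D_h(z,x)+\langle\nabla h(x)-\nabla h(z),z-u\rangle. \tag{2.2}$$

**Lemma 2.2.** *Let $h$ be an additive kernel that is finite on $P$, and let $v\in T(x^*)$. Then (1.3) defines a unique sequence. Whenever $v+u^*\in T(u)$, it satisfies*

$$D_h(u,x_{k+1})\le D_h(u,x_k)+\lambda_k\langle u^*,u-x_{k+1}\rangle. \tag{2.3}$$

*Proof.* By Minty's theorem, for each $\varepsilon>0$ there is $z_\varepsilon\in\operatorname{int}P$ with

$$\nabla h(x_k)+\lambda_kv-\varepsilon(z_\varepsilon-x^*)\in(\partial h+\lambda_kA)(z_\varepsilon).$$

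The monotonicity of $T$ gives $\langle\nabla h(x_k)-\nabla h(z_\varepsilon),z_\varepsilon-x^*\rangle\ge0$. Hence $D_h(z_\varepsilon,x_k)\le D_h(x^*,x_k)$ by (2.2). The closed convex function $D_h(\cdot,x_k)$ has a unique minimizer, so its level sets are bounded. Since the graph of $\partial h+\lambda_kA$ is closed, any cluster point of $z_\varepsilon$ as $\varepsilon\downarrow0$ solves (1.3). Uniqueness follows from the strict monotonicity of $\nabla h$. Finally, (2.3) follows from (2.2) and $\langle g_k-u^*,x_{k+1}-u\rangle\ge0$. □

To a point $x^*\in P$ we attach its active set $I=\{i:\ell_i(x^*)=0\}$ and

$$F=\{x\in P:\ell_i(x)=0,\ i\in I\},\qquad L=\{d:\langle a_i,d\rangle=0,\ i\in I\},$$

$$a=\sum_{i\in I}a_i,\qquad \ell(x)=\sum_{i\in I}\ell_i(x)=\langle a,x-x^*\rangle,\qquad h_0=\psi+\sum_{i\notin I}\varphi_i\circ\ell_i.$$

Let $\Pi$ be the orthogonal projector onto $L$. If $h$ is finite on $P$, then

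$$D_h(x^*,x)=D_{h_0}(x^*,x)+\sum_{i\in I}\omega_i(\ell_i(x)),\qquad \omega_i(t):=\varphi_i(0)-\varphi_i(t)+t\varphi_i'(t). \tag{2.4}$$

Each $\omega_i$ is nonnegative and nondecreasing, and we set $\omega_i(0)=0$. For entropic kernels, $\omega_i(t)=t$.

**Lemma 2.3.** *Let $h$ be an additive kernel that is finite on $P$. Let $K\subset\operatorname{int}P$ be a bounded set on which $D_h(x^*,\cdot)$ is bounded. Then there is $C$ such that, for all $x,z\in K$,*

$$D_{h_0}(x^*,x)\le C\|x-x^*\|^2,\qquad \|\Pi(\nabla h(x)-\nabla h(z))\|^2\le C\min\{D_h(z,x),\|z-x\|^2\}.$$

*Proof.* For $i\notin I$, we have $D_{\varphi_i}(\ell_i(x^*),t)\to\infty$ as $t\downarrow0$. Thus $K\cup\{x^*\}$ lies in a compact convex subset of the open set $\{\ell_i>0,\ i\notin I\}$, where $h_0$ is convex and $C^2$. On a compact convex neighborhood of that subset, $\nabla h_0$ is $\beta$-Lipschitz for some $\beta>0$. Since $\Pi\nabla h=\Pi\nabla h_0$, only the bound by $D_h(z,x)$ remains to be proved.

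Let $p=\nabla h_0(z)-\nabla h_0(x)$. Choose $\tau\in(0,1/\beta]$, independently of $x$ and $z$, so small that $z-\tau p$ stays in the neighborhood. Then

$$0\le D_{h_0}(z-\tau p,x)\le D_{h_0}(z,x)-\tau\|p\|^2+\tfrac12\beta\tau^2\|p\|^2.$$

Hence $\|p\|^2\le(2/\tau)D_{h_0}(z,x)\le(2/\tau)D_h(z,x)$. □

## 3. Generic Linear Convergence for the Bregman PPA

We first identify the good right-hand sides. They do not depend on the kernel, the step sizes or the starting point.

**Definition 3.1.** A vector $v\in\operatorname{ran}T$ is *regular* if

(R1) the conclusions of Lemma 2.1 hold at $v$, with solution $x^*$ and derivative $M$;

(R2) the margin $s:=\sup\{t\ge0:\ v+ta\in T(x^*)\}$ belongs to $(0,+\infty]$;

(R3) for every rational $t\in[0,s)$, the vector $v+ta$ is a Lebesgue density point of $T(F)$.

If $x^*\in\operatorname{int}P$, then $a=0$ and $s=+\infty$. For a differentiable objective on the orthant, $s$ is the smallest Lagrange multiplier of an active constraint.

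**Proposition 3.1.** *Almost every $v\in\operatorname{ran}T$ is regular.*

*Proof.* There are finitely many active sets, so we may fix one, together with its $F$ and $a$. For $u\in F$ we have $-a\in N_P(u)$, and therefore

$$T(u)-ta\subset T(u)\qquad(u\in F,\ t\ge0). \tag{3.1}$$

The set $Y=T(F)$ is the projection of a closed set, so it is Borel. Let

$$Y_1=\{v\in Y:\ v+a/j\notin Y\text{ for all integers }j\ge1\}.$$

This set is empty if $a=0$. Otherwise, by (3.1), it meets each line parallel to $a$ in at most one point, so it is null by Fubini's theorem. The set $Y_2$ of points of $Y$ that are not density points of $Y$ is also null.

Suppose that $v$ satisfies (R1) with the given active set, and that $v$ lies outside $Y_1$ and all the sets $Y_2-ta$ with $t\in\mathbb Q$. Then $v+ta\in T(u)$ for some $t>0$ and $u\in F$. By (3.1), $v\in T(u)$, so $u=x^*$. This proves (R2). For rational $t\in[0,s)$, (3.1) gives $v+ta\in Y$, and $v+ta\notin Y_2$ by the choice of $v$. This proves (R3). □

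Density points cannot be replaced by interior points in (R3).

**Example 3.1.** Let $Q\subset(1,2)$ be a nowhere dense compact set of positive measure, with characteristic function $\mathbf 1_Q$. Take $P=\mathbb R^2_+$ and the convex function

$$f(x)=\tfrac12x_2^2+\sup_{\tau\in\mathbb R}\big\{\tau x_1-\tfrac12\tau^2+\mathbf 1_Q(\tau)x_2\big\}.$$

Let $v\in(1,2)\times(0,1)$. Since $f(x_1,0)=x_1^2/2$, the only possible solution with $x_2=0$ is $(v_1,0)$. If $v_1\in Q$, then $f_v(x)\ge-v_1^2/2+(1-v_2)x_2$, so this point is the solution. If $v_1\notin Q$, then $f=\frac12\|\cdot\|^2$ near $(v_1,0)$, so the solution has $x_2>0$. Thus, at every $v\in Q\times(0,1)$, arbitrarily small perturbations change the active set.

Density is nevertheless enough to provide test points in every direction.

**Lemma 3.1.** *Let $v$ be regular, and let $t\in[0,s)$ be rational. For each small $w\in\mathbb R^n$, there are $\tilde w$ and $u\in F$ such that*

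$$v+\tilde w+ta\in T(u),\qquad \tilde w=w+o(\|w\|),\qquad u=x^*+Mw+o(\|w\|).$$

*Moreover, $\operatorname{ran}M\subset L$, and $\langle w,Mw\rangle\ge0$ for all $w$.*

*Proof.* By (R3), the distance from $v+ta+w$ to $T(F)$ is $o(\|w\|)$. This gives $\tilde w$ and $u$. By (3.1), we also have $v+\tilde w\in T(u)$, so the expansion of $u$ follows from (2.1). The last two assertions follow by rescaling $u-x^*\in L$ and $\langle\tilde w,u-x^*\rangle\ge0$. □

The following error bound is the key estimate. It uses the norm of the residual only along the active face.

**Proposition 3.2.** *Let $v$ be regular. There is $C$ such that, whenever $v+g\in T(z)$, the number $\Delta=\langle g,z-x^*\rangle\ge0$ satisfies*

$$\|z-x^*\|^2+\ell(z)\le C\big(\Delta+\Delta^2+\|\Pi g\|^2\big). \tag{3.2}$$

*Proof.* Fix $t\in(0,s)$. Since $v+ta\in T(x^*)$, monotonicity gives $t\ell(z)\le\Delta$.

Suppose that $z\ne x^*$. Apply Lemma 3.1 with $t=0$ and $w=\rho(z-x^*)/\|z-x^*\|$. There is $r>0$, independent of $z$, such that $\|\tilde w-w\|\le\rho/2$ and $\|u-x^*\|\le C\rho$ for all $\rho\in(0,r]$. From $\langle g-\tilde w,z-u\rangle\ge0$ and $u-x^*\in L$, we obtain

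$$\frac\rho2\|z-x^*\|\le\langle\tilde w,z-x^*\rangle\le\Delta-\langle\Pi g,u-x^*\rangle+\langle\tilde w,u-x^*\rangle\le\Delta+C\rho\|\Pi g\|+C\rho^2.$$

Divide by $\rho$ and take $\rho=\min\{r,\sqrt\Delta\}$, or let $\rho\downarrow0$ if $\Delta=0$. This gives $\|z-x^*\|\le C(\sqrt\Delta+\Delta+\|\Pi g\|)$, and (3.2) follows. □

For a sequence generated by (1.3), write

$$D_k=D_h(x^*,x_k),\qquad \delta_k=D_k-D_{k+1},\qquad \Delta_k=\langle g_k,x_{k+1}-x^*\rangle.$$

By (2.2), $\delta_k$ is the sum of two nonnegative terms:

$$\delta_k=D_h(x_{k+1},x_k)+\lambda_k\Delta_k. \tag{3.3}$$

**Lemma 3.2.** *Let $h$ be an additive kernel that is finite on $P$, let $v$ be regular, and let $\lambda_k\ge\lambda>0$. Then $\{x_k\}$ is bounded, and*

$$\|x_{k+1}-x^*\|^2+D_{h_0}(x^*,x_{k+1})+\ell(x_{k+1})+\|\Pi g_k\|^2\le C\,\frac{\delta_k}{\lambda_k}\qquad(k\ge0). \tag{3.4}$$

*Proof.* For all $d\in L$ of a fixed small norm, we have $x^*+d\in F$ and

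$$0\le D_h(x^*+d,x_k)=D_k+h_0(x^*+d)-h_0(x^*)-\langle\nabla h(x_k),d\rangle.$$

Since $D_k\le D_0$, the sequence $\{\Pi\nabla h(x_k)\}$ is bounded, and hence so is $\{\Pi g_k\}$. Also, $\Delta_k\le\delta_k/\lambda_k\le D_0/\lambda$ by (3.3). Proposition 3.2 now shows that $\{x_k\}$ is bounded.

We may therefore apply Lemma 2.3 to the set of iterates. With (3.3), it gives $\|\Pi g_k\|^2\le C\delta_k/\lambda_k^2$. Consequently,

$$\Delta_k+\Delta_k^2+\|\Pi g_k\|^2\le C\delta_k/\lambda_k.$$

Inequality (3.4) follows from (3.2) and the first estimate of Lemma 2.3. □

**Theorem 3.1.** *Let $A$ be admissible and $h$ entropic. Let $v$ be regular, as almost every $v\in\operatorname{ran}T$ is. For every $x_0\in\operatorname{int}P$ and every sequence $\lambda_k\ge\lambda>0$, there are $\mu>0$ and $C$ such that*

$$D_{k+1}\le\frac{D_k}{1+\mu\lambda_k},\qquad \|x_{k+1}-x^*\|^2\le CD_k\qquad(k\ge0).$$

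*In particular, $x_k\to x^*$ R-linearly, and $D_k\to0$ superlinearly if $\lambda_k\to\infty$. If $A=\partial f$, then also $0\le f_v(x_{k+1})-f_v(x^*)\le D_k/\lambda_k$.*

*Proof.* By (2.4) and (3.4),

$$D_{k+1}=D_{h_0}(x^*,x_{k+1})+\ell(x_{k+1})\le\frac C{\lambda_k}(D_k-D_{k+1}).$$

This is the first inequality with $\mu=1/C$. The second follows from (3.4) and $\delta_k\le D_k$. If $A=\partial f$, then $g_k\in\partial f_v(x_{k+1})$, so $f_v(x_{k+1})-f_v(x^*)\le\Delta_k\le D_k/\lambda_k$. □

We next determine the rate for a constant step $\lambda$. Let $h$ be entropic, let $v$ be regular, and put $H=\nabla^2h_0(x^*)$. By Definition 2.1(i), $H$ is positive definite on $L$.

By Lemma 3.1, $S:=MH|_L$ maps $L$ into itself and is monotone for the inner product $\langle H\cdot,\cdot\rangle$. Hence

$$R:=(\lambda\,\mathrm{Id}+S)^{-1}S$$

is well defined on $L$. Let $\mu_1,\dots,\mu_p\in\mathbb C$ be the reciprocals of the nonzero eigenvalues of $S$; there may be none. They have nonnegative real parts, and the nonzero eigenvalues of $R$ are $(1+\lambda\mu_j)^{-1}$. With the convention $e^{-\infty}=0$, define

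$$\Sigma=\{e^{-\lambda s}\}\cup\{|1+\lambda\mu_j|^{-2}:\ j=1,\dots,p\}\subset[0,1).$$

The next lemma replaces the Jacobian of the iteration.

**Lemma 3.3.** *In this setting, let $z$ be the result of one step (1.3) from $x\in\operatorname{int}P\setminus\{x^*\}$. There is $C$ such that, as $x\to x^*$,*

$$\ell(z)\le e^{-\lambda s}\ell(x)+o(D_h(x^*,x)), \tag{3.5}$$

$$\|\Pi(z-x^*)-R\,\Pi(x-x^*)\|^2\le C\ell(x)+o(D_h(x^*,x)). \tag{3.6}$$

*Proof.* Put $d=x-x^*$. The function $\sum_{i\in I}|\langle a_i,\cdot\rangle|$ is a norm on $L^\perp$, so $\|d-\Pi d\|\le C\ell(x)$. Taylor's formula and (2.4) give

$$D_h(x^*,x)=(1+o(1))\big(\tfrac12\langle H\Pi d,\Pi d\rangle+\ell(x)\big). \tag{3.7}$$

The function $D_h(x^*,\cdot)$ is nondecreasing along rays from $x^*$. Together with (3.7), this shows that $D_h(x^*,x)\to0$ if and only if $x\to x^*$.

Take any sequence $x^j\to x^*$ with images $z^j$, and put $\varepsilon_j=D_h(x^*,x^j)^{1/2}$. Since $D_h(x^*,z^j)\le\varepsilon_j^2$, we may pass to a subsequence along which

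$$\frac{x^j-x^*}{\varepsilon_j}\to\xi\in L,\qquad \frac{z^j-x^*}{\varepsilon_j}\to\zeta\in L,\qquad \frac{\ell(x^j)}{\varepsilon_j^2}\to\alpha,\qquad \frac{\ell(z^j)}{\varepsilon_j^2}\to\beta.$$

It suffices to prove that $\beta\le e^{-\lambda s}\alpha$ and $\|\zeta-R\xi\|^2\le C\alpha$, with $C$ independent of the sequence.

Fix $w\in\mathbb R^n$ and a rational $t\in[0,s)$. Let $\tilde w^j$ and $u^j\in F$ be given by Lemma 3.1 for $\varepsilon_jw$. Note that $\langle a_i,z^j-u^j\rangle=\ell_i(z^j)$ for $i\in I$. The monotonicity of $T$ between $z^j$ and $u^j$ therefore reads

$$\langle\nabla h_0(x^j)-\nabla h_0(z^j)-\lambda\tilde w^j,\ z^j-u^j\rangle+\sum_{i\in I}\ell_i(z^j)\log\frac{e^{-\lambda t}\ell_i(x^j)}{\ell_i(z^j)}\ge0.$$

Since $\log r\le r-1$, the sum is at most $e^{-\lambda t}\ell(x^j)-\ell(z^j)$. Divide by $\varepsilon_j^2$, let $j\to\infty$, and then let $t\uparrow s$. We obtain

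$$\langle H(\xi-\zeta)-\lambda w,\ \zeta-Mw\rangle+e^{-\lambda s}\alpha-\beta\ge0\qquad\text{for all }w\in\mathbb R^n. \tag{3.8}$$

Put $\gamma=H(\xi-\zeta)/\lambda$ and $y=\zeta-M\gamma$. The choice $w=\gamma$ in (3.8) gives $\beta\le e^{-\lambda s}\alpha$. The choice $w=\gamma+\tau y$ with $\tau=(2\|M\|+1)^{-1}$ gives

$$\tfrac12\lambda\tau\|y\|^2\le\lambda\tau\langle y,y-\tau My\rangle\le\alpha.$$

Since $\lambda y=(\lambda\,\mathrm{Id}+S)(\zeta-R\xi)$, the second claim follows. □

The cone argument in the next proof is the one used in Perron-type theorems for perturbed linear recurrences; see [20] for such a theorem.

**Theorem 3.2.** *Let $A$ be admissible, $h$ entropic, $v$ regular and $\lambda_k\equiv\lambda>0$. For every $x_0\in\operatorname{int}P$, the limit*

$$q(x_0)=\lim_{k\to\infty}D_h(x^*,x_k)^{1/k}$$

*exists, belongs to $\Sigma$, and is at least $e^{-\lambda s}$. Moreover, $q(x_0)=\max\Sigma$ on a nonempty open set of starting points.*

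*Proof.* If $x_k=x^*$ for some $k$, then $x^*\in\operatorname{int}P$ and $q(x_0)=0=e^{-\lambda s}$. We may thus assume that $D_k>0$ for all $k$.

*Step 1: $\liminf D_k^{1/k}\ge e^{-\lambda s}$.* Suppose that $s<\infty$, and let $t>s$. Then $v+ta\notin T(x^*)$. By maximality, there are $u\in P$ and $u^*\in T(u)-v$ with $\langle u^*-ta,u-x^*\rangle<0$. Hence

$$0\le\langle u^*,u-x^*\rangle<t\ell(u),$$

and in particular $\ell(u)>0$. Since $x_k\to x^*$, inequality (2.3) gives $D_h(u,x_k)\le\lambda t\ell(u)k+C$. On the other hand,

$$D_h(u,x_k)\ge\sum_{i\in I}\Big(\ell_i(u)\log\frac{\ell_i(u)}{\ell_i(x_k)}-\ell_i(u)\Big)\ge-\ell(u)\log\ell(x_k)-C.$$

Therefore $D_k\ge\ell(x_k)\ge ce^{-\lambda tk}$. Now let $t\downarrow s$.

*Step 2: a dichotomy.* Fix $\theta>e^{-\lambda s}$ with $\theta\notin\Sigma$. Split $L=L_+\oplus L_-$ into the invariant subspaces of $R$ for the eigenvalues of modulus above and below $\sqrt\theta$. There are norms $|\cdot|$ on these subspaces and numbers $e^{-\lambda s}\le\theta_-<\theta<\theta_+$ such that

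$$|R\xi_+|^2\ge\theta_+|\xi_+|^2,\qquad |R\xi_-|^2\le\theta_-|\xi_-|^2\qquad(\xi_\pm\in L_\pm).$$

Choose $\eta>0$ with $\theta_-+2\eta<\theta<\theta_+-2\eta$. Write $\Pi(x-x^*)=\xi_++\xi_-$. For a constant $\Lambda\ge1$, put

$$U(x)=|\xi_+|^2,\qquad V(x)=|\xi_-|^2+\Lambda\ell(x),\qquad W=U+V.$$

By (3.7), $W$ is comparable to $D_h(x^*,\cdot)$ near $x^*$. Thus the left side of (3.6) is at most $(C/\Lambda+o(1))W(x)$, and (3.5) gives $\Lambda\ell(z)\le\theta_-\Lambda\ell(x)+o(W(x))$. Also $|R\xi_\pm|^2\le CW(x)$. The constants $C$ here do not depend on $\Lambda$.

Choose first $\Lambda$ large and then $\varepsilon>0$ small. On the set $\mathcal N=\{x\in\operatorname{int}P:\ D_h(x^*,x)<\varepsilon\}$, we then have

$$U(z)\ge\theta_+U(x)-\eta W(x),\qquad V(z)\le\theta_-V(x)+\eta W(x).$$

Every trajectory enters $\mathcal N$ and stays there. If $x\in\mathcal N$ and $U(x)\ge V(x)$, then

$$U(z)\ge(\theta_+-2\eta)U(x)\ge(\theta_-+2\eta)U(x)\ge V(z).$$

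So if some iterate in $\mathcal N$ satisfies $U\ge V$, all later ones do, and $\liminf D_k^{1/k}>\theta$. Otherwise $U(x_k)<V(x_k)$ for all large $k$. In that case $V(x_{k+1})\le(\theta_-+2\eta)V(x_k)$, and $\limsup D_k^{1/k}<\theta$.

*Step 3: conclusion.* By Steps 1 and 2, the interval $[\liminf D_k^{1/k},\limsup D_k^{1/k}]$ is contained in the finite set $\Sigma\cap[e^{-\lambda s},1)$. It is therefore a single point.

If $\max\Sigma=e^{-\lambda s}$, then $q(x_0)=\max\Sigma$ for every $x_0$. Otherwise, take $\theta$ strictly between the two largest elements of $\Sigma$, so that $L_+\ne\{0\}$. The open set $\{x\in\mathcal N:U(x)>V(x)\}$ is nonempty. Indeed, for $0\ne\xi_+\in L_+$ and $\hat x\in\operatorname{int}P$, it contains $x^*+\tau\xi_++\tau^3(\hat x-x^*)$ when $\tau>0$ is small. By Step 2, $q(x_0)>\theta$ on this set, so $q(x_0)=\max\Sigma$. □

**Remark 3.1.** Suppose that $A=\partial f$. Then $M$ is the Alexandrov Hessian of a convex conjugate, so it is symmetric and the $\mu_j$ are positive. If $f$ is $C^2$, they are the eigenvalues of $\nabla^2f(x^*)$ relative to $H$ on $L$. For linear programs, exponential decay governed by the multipliers goes back to Cominetti and San Martín [21].

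Suppose now that $f$ is $\mu$-strongly convex relative to $h$ with $\mu>0$, as in [6]. Take $\hat x\in\operatorname{ri}\operatorname{dom}f\cap\operatorname{int}P$, put $d=\hat x-x^*$, and choose $p_\tau\in\partial f_v(x^*+\tau d)$ for $\tau\in(0,1]$. By [6, Proposition 2.1] and $\langle p_\tau,d\rangle\ge0$,

$$\langle p_1,d\rangle\ge\langle p_1-p_\tau,d\rangle\ge\mu\langle\nabla h(\hat x)-\nabla h(x^*+\tau d),d\rangle.$$

If $x^*$ were a boundary point, the right side would tend to $+\infty$ as $\tau\downarrow0$. Hence $x^*\in\operatorname{int}P$ and $s=\infty$. The same proposition gives $\langle w,Mw\rangle\ge\mu\langle HMw,Mw\rangle$, so $\mu_j\ge\mu$. In the setting of Theorem 3.2, we thus recover the Euclidean factor discussed in [6, Remark 3.1]:

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac1{1+\lambda\mu}.$$

Finally, we determine which additive kernels give generic linear convergence.

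**Theorem 3.3.** *For an additive kernel $h$ on $P$, the following are equivalent.*

(i) *For every $i$, we have $\varphi_i'(t)=O(|\log t|)$ as $t\downarrow0$.*

(ii) *For every admissible $A$ and almost every $v\in\operatorname{ran}T$, the BPPA with $\inf\lambda_k>0$ is well defined and converges R-linearly to a solution from every $x_0\in\operatorname{int}P$.*

*Proof.* (i) ⇒ (ii). Each $\varphi_i'$ is integrable near $0$, so $h$ is finite on $P$. Let $v$ be regular, and put $\Omega(t)=t+\sum_{i\in I}\omega_i(t)$. By (2.4) and (3.4), there is $C_0$ such that

$$D_k=\delta_k+D_{k+1}\le\Omega(C_0\delta_k)\qquad(k\ge0). \tag{3.9}$$

For $j\ge1$, let $n_j$ be the number of indices $k$ with $2^{-j-1}<C_0\delta_k\le2^{-j}$. If $k'$ is the first of them, their decrements sum to at most $D_{k'}\le\Omega(2^{-j})$. Hence $n_j\le2C_0\,2^j\Omega(2^{-j})$.

The function $\omega_i$ is nondecreasing, and $\omega_i(t)/t^2$ is the derivative of $(\varphi_i(t)-\varphi_i(0))/t$. By (i),

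$$\sum_{j=1}^J2^j\omega_i(2^{-j})\le2\int_{2^{-J}}^1\frac{\omega_i(t)}{t^2}\,dt=2\left[\frac{\varphi_i(t)-\varphi_i(0)}t\right]_{2^{-J}}^1=O(J).$$

Moreover, at most $2C_0D_0$ indices satisfy $C_0\delta_k>1/2$. Thus, for each $J\ge1$, some $k\le CJ$ satisfies $C_0\delta_k\le2^{-J}$. For this $k$, we have $D_k\le\Omega(2^{-J})=O(J2^{-J})$. Since $\{D_k\}$ is nonincreasing, it tends to zero R-linearly. By (3.4), so does $\|x_k-x^*\|$.

(ii) ⇒ (i). Fix $i$, a point $\bar x\in P$ with $\ell_i(\bar x)=0$, and $\hat x\in\operatorname{int}P$. Put $d=\hat x-\bar x$, and let $A$ be the normal cone operator of the segment $[\bar x,\hat x]$. For every $v$ with $\langle v,d\rangle<0$, the unique solution is $\bar x$. Choose such a $v$ for which (ii) applies, and take $\lambda_k\equiv1$.

For all large $k$, we have $x_k=\bar x+\tau_kd$ with $0<\tau_k\le q^k$ for some $q<1$. Let $\chi(\tau)=h(\bar x+\tau d)$. By (1.3), $\chi'(\tau_{k+1})=\chi'(\tau_k)+\langle v,d\rangle$ for large $k$. Hence $\chi'(q^k)\ge\chi'(\tau_k)\ge-Ck$. Since $\chi'$ is increasing, $\chi'(\tau)\ge-C|\log\tau|$ near $0$. On the other hand,

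$$\chi'(\tau)=O(1)+\sum_{j:\ \ell_j(\bar x)=0}\ell_j(\hat x)\,\varphi_j'(\tau\ell_j(\hat x)).$$

Every term of the sum is negative for small $\tau$, so each is $O(|\log\tau|)$. □

**Remark 3.2.** Neither the exceptional set nor polyhedrality can simply be dropped from Theorem 3.1. For $f(x)=x^2/2$ on $\mathbb R_+$ with $h(x)=x\log x$ and $v=0$, we have $x_{k+1}/x_k=e^{-\lambda x_{k+1}}\to1$; compare [9].

For the von Neumann entropy and the objective $-\langle B,X\rangle$ on positive semidefinite matrices of trace one, $X_k$ is proportional to $\exp(\log X_0+k\lambda B)$. Suppose that the top eigenvalue of $B$ is simple and that its eigenvector is not an eigenvector of $X_0$. First-order perturbation theory then shows that $\|X_k-X^*\|$ has order $1/k$. See [22] for related lower bounds in quantum games.

## 4. Generic Linear Convergence for Related Methods

We begin with the convex program

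$$\mathrm{val}(b)=\inf\{G_0(y):\ G(y)\le b\},$$

where $G_0$ is proper, lower semicontinuous and convex on a Euclidean space, and $G=(G_1,\dots,G_n)$ has finite convex components. Given $x_0>0$ and $\lambda>0$, the exponential method of multipliers [7] is

$$y_{k+1}\in\arg\min_y\Big\{G_0(y)+\frac1\lambda\sum_{i=1}^nx_{k,i}\,e^{\lambda(G_i(y)-b_i)}\Big\},\qquad x_{k+1,i}=x_{k,i}\,e^{\lambda(G_i(y_{k+1})-b_i)}. \tag{4.1}$$

Let $\mathcal B$ be the set of $b$ such that $\mathrm{val}(b)$ is finite and $G(y)<b$ for some $y\in\operatorname{dom}G_0$.

**Corollary 4.1.** *For almost every $b\in\mathcal B$, every sequence satisfying (4.1) has the following properties. The multipliers $x_k$ converge R-linearly to the unique Lagrange multiplier, and $G_0(y_k)\to\mathrm{val}(b)$ R-linearly. For every sufficiently large integer $N$, the average $\bar y_k$ of $y_{k+1},\dots,y_{Nk}$ satisfies*

$$|G_0(\bar y_k)-\mathrm{val}(b)|+\|(G(\bar y_k)-b)_+\|\to0\quad\text{R-linearly}.$$

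*Proof.* Let $P=\mathbb R^n_+$, let $h$ be the Shannon entropy, and let $v=-b$. Put $f(x)=\sup_y\{-G_0(y)-\langle x,G(y)\rangle\}$ on $P$ and $f=+\infty$ elsewhere.

The optimality condition in (4.1) says that $y_{k+1}$ minimizes $G_0+\langle x_{k+1},G\rangle$. Hence $-G(y_{k+1})\in\partial f(x_{k+1})$. So $\partial f$ is admissible as soon as one sequence (4.1) exists, and (1.3) holds with $g_k=b-G(y_{k+1})$, as in [7]. For $b\in\mathcal B$, Slater's condition shows that $f_v$ attains its minimum, which is $-\mathrm{val}(b)$. Thus $v$ is regular for almost every $b\in\mathcal B$, and Theorem 3.1 applies.

Since $x^*\in L$ on the orthant,

$$G_0(y_{k+1})-\mathrm{val}(b)=f_v(x^*)-f_v(x_{k+1})+\Delta_k+\langle\Pi g_k,x^*\rangle.$$

This tends to zero R-linearly by Theorem 3.1, (3.3) and (3.4). By convexity and telescoping,

$$G_i(\bar y_k)-b_i\le\frac{\log x_{Nk,i}-\log x_{k,i}}{\lambda(N-1)k}.$$

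For $i\notin I$, the right side tends to zero R-linearly. For $i\in I$, we have $x_{k,i}\le Cq^k$ with $q<1$. Also, (2.3) with $u=x_1$ gives $D_h(x_1,x_k)\le Ck$, and hence $x_{k,i}\ge e^{-Ck}$ for $k\ge1$. So the right side is nonpositive once $N$ is large.

Finally, $G_0(\bar y_k)$ is at most the average of the values $G_0(y_j)$, and it is at least $\mathrm{val}(b)-\langle x^*,G(\bar y_k)-b\rangle$. This proves the estimate for the objective. □

For convex minimization, a growth condition of the kind assumed in [11, 12] holds generically. The proof uses only quadratic growth and strict complementarity, so it could also be based on Alexandrov's theorem and [16].

**Proposition 4.1.** *Let $A=\partial f$ be admissible, $h$ entropic and $v$ regular. For every $D>0$, there is $\mu>0$ such that*

$$f_v(x)-f_v(x^*)\ge\mu D_h(x^*,x)\quad\text{whenever }x\in\operatorname{int}P\text{ and }D_h(x^*,x)\le D.$$

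*Proof.* By (R2), $f_v(x)-f_v(x^*)\ge t\ell(x)$ for $t\in(0,s)$. Take $\tilde w$ and $u$ as in the proof of Proposition 3.2, with $z=x$. For $\rho\in(0,r]$,

$$f_v(x)\ge f_v(u)+\langle\tilde w,x-u\rangle\ge f_v(x^*)+\tfrac\rho2\|x-x^*\|-C\rho^2.$$

Hence $f_v(x)-f_v(x^*)\ge c\min\{\|x-x^*\|^2,1\}$. Near $x^*$, the claim follows from (2.4). Away from $x^*$, it follows from $D_h(x^*,x)\le D$. □

The Bregman proximal gradient method [23], for a convex problem whose smooth part is $\beta$-smooth relative to $h$ and with step $\lambda\le1/\beta$, satisfies $\lambda(f_v(x_{k+1})-f_v(x^*))\le D_k-D_{k+1}$. Under the assumptions of Proposition 4.1, it therefore satisfies (1.4) as well.

We end with explicit methods for variational inequalities. Let $X=P\cap Z$, where $Z$ is an affine subspace meeting $\operatorname{int}P$, and let $B:X\to\mathbb R^n$ be monotone and continuous. Then $A=B+N_X$ is admissible [19, Chapter 12], and $T=A$. Starting from $z_{-1}=x_0\in Z\cap\operatorname{int}P$, consider

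$$\begin{aligned}z_k&=\arg\min_{x\in X}\{\lambda\langle B(p_k)-v,x\rangle+D_h(x,x_k)\},\\ x_{k+1}&=\arg\min_{x\in X}\{\lambda\langle B(z_k)-v,x\rangle+D_h(x,x_k)\}.\end{aligned} \tag{4.2}$$

The choice $p_k=x_k$ gives mirror-prox [24], and $p_k=z_{k-1}$ gives optimistic mirror descent [25]. With the Shannon entropy on a product of simplices, the latter is the optimistic multiplicative weights method.

**Theorem 4.1.** *Let $h$ be entropic and $\alpha$-strongly convex on $X$. Let $B$ be monotone and $\beta$-Lipschitz, and let $0<\lambda<\alpha/(3\beta)$. For almost every $v\in\operatorname{ran}(B+N_X)$, both methods (4.2) converge R-linearly to the solution from every $x_0\in Z\cap\operatorname{int}P$.*

*Proof.* Let $v$ be regular. The iterates exist by strong convexity, and they lie in $\operatorname{int}P$ by essential smoothness. Put

$$g_k=\frac{\nabla h(x_k)-\nabla h(x_{k+1})}\lambda,\quad \Delta_k=\langle g_k,z_k-x^*\rangle,\quad d_k=D_h(x_{k+1},z_k),\quad d_k'=D_h(z_k,x_k).$$

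The vector $v+g_k-B(z_k)$ is normal to $Z$. Hence $v+g_k\in T(z_k)$ and $\Delta_k\ge0$. Two applications of (2.2) give

$$D_k-D_{k+1}=\lambda\Delta_k+d_k+d_k'-\lambda\langle B(z_k)-B(p_k),z_k-x_{k+1}\rangle.$$

Let $\kappa=\lambda\beta/\alpha<1/3$. For both methods, $\|z_k-p_k\|\le\|z_k-x_k\|+\|x_k-z_{k-1}\|$. By strong convexity and Young's inequality,

$$\lambda\langle B(z_k)-B(p_k),z_k-x_{k+1}\rangle\le\kappa(2d_k+d_k'+d_{k-1}).$$

Thus $E_k=D_k+\kappa d_{k-1}$ satisfies

$$E_k-E_{k+1}\ge\lambda\Delta_k+(1-3\kappa)(d_k+d_k'). \tag{4.3}$$

In particular, $\{D_k\}$, $\{x_k\}$ and $\{\Delta_k\}$ are bounded. Lemma 2.3 gives $\|\Pi g_k\|^2\le C\|x_{k+1}-x_k\|^2\le C(d_k+d_k')$. By (3.2) and (4.3),

$$\|z_k-x^*\|^2+\ell(z_k)\le C(E_k-E_{k+1}).$$

The elementary inequality $t\le(e-1)t'+\big(t\log(t/t')-t+t'\big)$, valid for $t,t'>0$, gives $\ell(x_{k+1})\le(e-1)\ell(z_k)+d_k$. Also $\|x_{k+1}-z_k\|^2\le2d_k/\alpha$. By (2.4) and Lemma 2.3,

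$$E_{k+1}\le C\|x_{k+1}-x^*\|^2+\ell(x_{k+1})+\kappa d_k\le C(E_k-E_{k+1}).$$

So $E_k$ decreases geometrically, and $\|x_k-x^*\|^2\le2E_k/\alpha$. □

## 5. Conclusions

On a polyhedron, the entropic BPPA with steps bounded away from zero converges linearly for every admissible operator and almost every solvable right-hand side. For constant steps, its worst asymptotic factor in Bregman distance is the larger of a squared Euclidean-type factor along the active face and an exponential factor across it. Among additive kernels, generic linear convergence is equivalent to at most logarithmic growth of the derivative at the boundary.

The constants depend on the instance, and we give no uniform bound on the number of iterations needed to reach the asymptotic regime. We also leave open whether generic linear convergence persists for Legendre kernels that are only $C^1$ in the interior of their domain.
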